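\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cls}[1]{\mathsf{#1}}
\newcommand{\CP}[1]{\mathsf{C}_{#1}\mathsf{P}}
\newcommand{\FP}{\cls{FP}}
\newcommand{\NP}{\cls{NP}}
\newcommand{\PP}{\cls{PP}}
\newcommand{\PH}{\cls{PH}}
\newcommand{\BPP}{\cls{BPP}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sklmc}{\ensuremath{\mathsf{SkolemFC}}}

\begin{document}
\title{\bf Counting Skolem Functions Climbs the Counting Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean specification can have doubly exponentially many Skolem functions. Shaw, Juba and Meel proposed to estimate the logarithm of their number with a SAT oracle, and noted that the exact problem is $\#\cls{P}$-hard. We ask which oracle is needed to learn more about the count.

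We consider formulas with a fixed number $d$ of alternating quantifier blocks, the last one existential. Their setting is $d=2$. Computing the count modulo a prime given in binary is complete for level $d$ of the counting hierarchy under Turing reductions. For even $d$, approximating the count is complete for level $d/2$, whether the permitted factor is exponentially close to $1$ or as large as $2^{2^{N-\sqrt N}}$ for $N$ variables. Both lower bounds hold for 2-CNF specifications that constant functions satisfy. Thus, for $d=2$, an exact model counter suffices to approximate the count in polynomial time, but it cannot supply the residues unless the hierarchy collapses.

For every $d\ge3$, deciding which of two formulas has more Skolem functions is hard for level $d$, and it is solvable in randomized polynomial time with an oracle from that level. For $d=2$ we prove the same upper bound on comparison and leave its tightness open.
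\end{abstract}

\section{Introduction}

A Skolem function for a specification $F(X,Y)$ chooses a valid output for each input. Shaw, Juba and Meel~\cite{SJM24} studied how many such functions there are. Their starting point is that this number is a product of exponentially many model counts, one for each input. Their algorithm \sklmc\ samples factors of the product, aiming at relative error $\varepsilon$ in its logarithm, and makes polynomially many SAT calls in $|Y|$ and $1/\varepsilon$.

Even a good estimate of the logarithm leaves the count uncertain by a doubly exponential factor. One may want the count within a factor of two, or an exact symbolic expression for it, or to know which of two specifications admits more implementations. The hardness recorded in~\cite{SJM24} is $\#\cls{P}$-hardness. It leaves open that all these goals become reachable once the SAT solver is replaced by an exact model counter.

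We determine what they cost. We also allow more quantifier blocks, as existing exact counters do~\cite{CLPS24}. The answers are levels of the counting hierarchy $\CP1=\PP$, $\CP2=\PP^{\PP}$, and so on.

\subsection{Technical Contribution}

Table~\ref{tab:main} lists the results. Each quantifier block adds one level to the cost of a residue, whereas it takes two blocks to add one level to the cost of an approximation.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Task & Blocks & Hard for & Sufficient oracle & Theorems\\
\midrule
Residue modulo a given prime & $d\ge1$ & $\CP d$ & $\CP d$ & \ref{th:reslow}, \ref{th:resup}\\
Comparison of two counts & $d\ge3$ & $\CP d$ & $\CP d$, randomized & \ref{th:cmplow}, \ref{th:cmpup}\\
 & $d=2$ & $\CP1$ & $\CP2$, randomized & \ref{th:cmpup}\\
Approximation of the count & $d=2k\ge2$ & $\CP k$ & $\CP k$ & \ref{th:applow}, \ref{th:appup}\\
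 & $d=2k+1\ge3$ & $\NP^{\CP k}$ & $\NP^{\CP k}$, randomized & \ref{th:applow}, \ref{th:appup}\\
\bottomrule
\end{tabular}
\caption{Bounds for fixed $d$, with the last block existential. All algorithms run in polynomial time. Hardness is under many-one reductions for comparison and under Turing reductions otherwise. The hardness in the third row is inherited from propositional counting.}
\label{tab:main}
\end{table}

Existential blocks add counts and universal blocks multiply them. The difficulty in the exact lower bounds is to make a \emph{single} layer of sums, or of products, both test a threshold and count how often the test succeeds. Modulo a prime, we do so by storing a count alternately as a field element and as an exponent. For comparison we have only nonnegative integers. We run a similar simulation with complex fractions, and then remove the complex numbers without adding a block.

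The upper bound for approximation has a different source. The logarithm of a sum is almost a low-degree polynomial in that sum once its order of magnitude is known. An existential block can therefore be absorbed into the universal block before it.

\subsection{Implications}

\paragraph{The tolerance of \sklmc.}
Let $N$ be the number of variables and fix $\gamma>0$. No randomized polynomial-time algorithm with a SAT oracle estimates the logarithm with $\varepsilon=2^{-N^\gamma}$, unless $\PP\subseteq\BPP^{\NP}$ and the polynomial hierarchy collapses. An exact model counter is precisely what is missing. With it, two-block specifications can be handled deterministically in time polynomial in their size and $\log(1/\varepsilon)$.

\paragraph{Exact counters.}
The exact baseline of~\cite{SJM24} makes exponentially many calls to a model counter. Suppose that a polynomial-time algorithm with the same oracle returned the two-block count in a form that can be reduced efficiently modulo a prime, such as a product of powers or a division-free arithmetic circuit. Then $\CP2\subseteq\cls{P}^{\PP}$, and the counting hierarchy would collapse. This holds even for 2-CNF specifications for which synthesis is trivial.

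\paragraph{Random Skolem functions.}
One application proposed in~\cite{SJM24} is to evaluate a nearly uniform Skolem function on demand. With two blocks a SAT oracle suffices, since the outputs at different inputs are independent. With the prefix $\exists\forall\exists$, sampling even one output bit is $\NP^{\PP}$-hard (Corollary~\ref{cor:sample}).

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes definitions and states the results that we import. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:concl} describes what remains open.

\section{Related Work}\label{sec:related}

Exact counters for quantified Boolean formulas (QBFs) were developed by Plank, M\"ohle and Seidl~\cite{PMS23} and by Capelli et al.~\cite{CLPS24}. Chede et al.~\cite{CCKS26} study proof systems for these counts. Counting with unbounded alternation goes back to Ladner's work on polynomial space~\cite{Lad89}. Fung et al.~\cite{FCJST25} prove $\#\cls{EXP}$-completeness when dependency sets are arbitrary. They also note that with one existential variable the count is $2$ raised to a propositional count, which makes $\#\cls{P}$-hardness of approximation easy to see. To our knowledge, none of the tasks in Table~\ref{tab:main} had been assigned its exact level for a fixed $d\ge2$.

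The closest earlier results come from circuit complexity. Haak and Vollmer~\cite{HV19} characterize $\#\cls{AC}^0$ by counting Skolem functions of fixed formulas. Agrawal, Allender and Datta~\cite{AAD00} characterize $\cls{TC}^0$ by comparing values of constant-depth arithmetic circuits, and iterated multiplication is in uniform $\cls{TC}^0$~\cite{HAB02}. Scaled up exponentially, these results relate the union over all $d$ to the counting hierarchy as a whole. Their simulations do not preserve depth, which is the issue here.

We borrow several techniques. Multiplication through discrete logarithms and sign detection through Chinese remaindering are classical~\cite{BCH86,HAB02,ABKM09}; Allender, Balaji and Datta~\cite{ABD14} economize on the counting levels that they use. Our conversion to 2-CNF combines a consistency graph~\cite{FGLSS96} with the standard devices of amplifying weights~\cite{JVV86} and cancelling unwanted assignments modulo a large number (see~\cite{LMW23}). Azar and Micali~\cite{AM12} showed that alternating sums and maxima capture the counting hierarchy. Our approximation lower bound rests on this phenomenon, and implements it with a difference of maxima, as in the tropical description of neural networks~\cite{ZNL18}. Finally, Kumar~\cite{Kum20} approximates a sum of powers by a difference of two products over $\mathbb C$. The last step of Theorem~\ref{th:cmplow} is a counterpart with nonnegative integers.

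\section{Notation and Preliminaries}\label{sec:prelim}

We write $[E]$ for the indicator of $E$, $\log$ for the binary logarithm, and $\iota$ for $\sqrt{-1}$. Integers are in binary unless stated otherwise. An \emph{exponential} sum or product ranges over a polynomial-time decidable set of strings of polynomial length.

\paragraph{Skolem Functions.}
A \emph{$d$-block specification} is a formula $\Phi=Q_dX_d\cdots Q_1X_1\,F$, where $Q_i$ is $\exists$ for odd $i$ and $\forall$ for even $i$. Blocks are numbered from the inside and may be empty. The matrix $F$ may be a circuit. Adding its gate variables to $X_1$ turns it into a 3-CNF and changes none of the counts below.

A Skolem vector gives each existential variable a function of the universal variables quantified before it, so that $F$ always holds. Let $\#\Phi$ be the number of Skolem vectors. Choices below different universal assignments are independent, so $\#\Phi=V_d$, where $V_0=F$ and
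\begin{equation}\label{eq:rec}
V_i(u)=\sum_x V_{i-1}(u,x)\quad(i\text{ odd}),\qquad
V_i(u)=\prod_x V_{i-1}(u,x)\quad(i\text{ even}).
\end{equation}
Here $x$ assigns $X_i$ and $u$ assigns the blocks outside it. With $N$ variables, $\#\Phi\le2^{N2^N}$.

For $d=2$, the definition in~\cite{SJM24} ignores inputs that have no valid output. It agrees with ours on true formulas, and all our hard instances are true. Our upper bounds hold even when $V_0$ is a fixed predicate of the instance and the assignment in the polynomial hierarchy $\PH$. They therefore cover the definition of~\cite{SJM24}, through the matrix $F\vee(Y=0\wedge\neg\exists Y'F(X,Y'))$.

We call $\Phi$ a \emph{one-sided 2-CNF} if $F$ is a 2-CNF, every clause contains a variable of $X_1$, and no variable of $X_1$ is ever negated. Setting all existential variables to true then gives a Skolem vector.

\paragraph{Problem Statement.}
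Fix $d$. The \emph{residue problem} asks for $\#\Phi\bmod p$, given $\Phi$ and a prime $p$. The \emph{comparison problem} asks whether $\#\Phi>\#\Phi'$. The \emph{approximation problem} with error $E$ asks, for a true $\Phi$, for a number within additive distance $E$ of $\log\#\Phi$. This is an approximation of the count within a factor $2^E$.

\paragraph{The Counting Hierarchy.}
Let $\CP0=\cls{P}$ and $\CP{k+1}=\PP^{\CP k}$. A \emph{tower} of height $k$ consists of a circuit $C(x_k,\dots,x_1)$, with each $x_i\in\{0,1\}^w$ and $w\ge1$, and of integer thresholds $1\le t_i\le2^w$. Its counts are
\[
K_1(u)=\sum_{x_1}C(u,x_1),\qquad K_{i+1}(u)=\sum_{x_{i+1}}[K_i(u,x_{i+1})\ge t_i].
\]
They all lie in $\{0,\dots,2^w\}$. We use three known theorems, the last two in their relativized forms.

\begin{theorem}[Wagner~\cite{Wag86}, Tor\'an~\cite{Tor91}]\label{th:tower}
For fixed $k\ge1$, deciding whether $K_k\ge t_k$ is $\CP k$-complete under many-one reductions. If $C$ has a further block of inputs $z$, deciding whether $\max_zK_k(z)\ge t_k$ is $\NP^{\CP k}$-complete.
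\end{theorem}

\begin{theorem}[Toda~\cite{Tod91}]\label{th:toda}
For every oracle $O$, $\PP^{\PH^O}\subseteq\cls{P}^{\PP^O}$. Hence, by binary search on its positive and negative parts, an exponential sum of an integer-valued function in $\FP^{\PH^O}$ is in $\FP^{\PP^O}$.
\end{theorem}

\begin{theorem}[Stockmeyer~\cite{Sto83}; see also~\cite{JVV86}]\label{th:stock}
An exponential sum of a nonnegative integer-valued function in $\FP^O$ can be approximated within any constant factor greater than $1$ in polynomial time. This can be done deterministically with a $\Sigma_2^O$ oracle, or with bounded error with an $\NP^O$ oracle.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\subsection{Core Ideas}

We describe specifications by arithmetic expressions. The first lemma says which operations are possible without adding a block.

\begin{definition}
A function $f$ is in $\D_d$ if a polynomial-time algorithm maps each $u$ to a $d$-block specification with count $f(u)$. The class $\G_d$ is defined in the same way through~\eqref{eq:rec}, except that the matrix takes values in $\{0,1,\iota,-1,-\iota\}$.
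\end{definition}

Both classes are closed under polynomial-time case distinctions, and $\G_d$ is closed under complex conjugation.

\begin{lemma}\label{lem:closure}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] $\D_{d-1}\subseteq\D_d$, and $\D_1$ contains all polynomial-time functions with values in $\mathbb N$.
\item[(b)] $\D_d$ is closed under exponential sums if $d$ is odd, and under exponential products if $d$ is even.
\item[(c)] $\D_d$ is closed under the product of two functions.
\end{enumerate}
The same holds for $\G_d$, with $\mathbb Z[\iota]$ in place of $\mathbb N$.
\end{lemma}

\begin{proof}
For (a), add an empty block, or count the integers $y<f(u)$. For Gaussian integers, treat the real and imaginary parts separately.

For (b), first note that blocks can be lengthened without changing the count. A new existential variable is forced to be $0$. For a new universal variable $x$, keep the matrix when $x=0$. When $x=1$, use the indicator that all later existential variables are $0$; these branches contribute factors of $1$. We may thus give all the terms the same block lengths. Put the index of the term into the outermost block. The new matrix runs the algorithm on this index and evaluates the matrix that it outputs. Unused indices receive the value $0$ in a sum and $1$ in a product.

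For even $d$, (c) follows from (b) and a case distinction, and for $d=0$ it is clear. For odd $d$, use $(\sum_xf_x)(\sum_yg_y)=\sum_{x,y}f_xg_y$ and the even case.
\end{proof}

The second lemma simplifies the matrix. It changes only the innermost block, so it applies for every $d$.

\begin{lemma}\label{lem:cnf}
Given $\Phi$, we can construct in polynomial time a one-sided 2-CNF $\Phi'$ with the same blocks $X_d,\dots,X_2$ and with either of the following properties for all $u$.
\begin{enumerate}
\item[(a)] $V'_1(u)\equiv V_1(u)\pmod r$, for a given integer $r\ge2$. In particular, $\#\Phi'\equiv\#\Phi\pmod r$.
\item[(b)] $cV_1(u)\le V'_1(u)\le c(V_1(u)+2^{-s})$, for $s$ given in unary and a known integer $c\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be a 3-CNF with $g$ clauses. Adding tautologies if necessary, assume that every variable of $X_1$ occurs in it. A \emph{tile} is a clause together with a satisfying assignment to its variables. For parameters $a,r\ge1$, build a graph with $a$ mutually nonadjacent vertices for each tile. Join two tiles completely if they disagree on a variable. This includes any two tiles of the same clause.

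For each clause, add a graph with exactly $r$ independent sets and join it completely to the tiles of that clause. Such a graph needs only $O(\log r)$ vertices. Indeed, the graph with no vertices has one independent set, a new isolated vertex doubles the number, and a new vertex adjacent to all the others adds one.

The new innermost block has a variable $y_v$ for each vertex $v$, and $v$ is \emph{selected} if $y_v$ is false. Include $y_v\vee y_{v'}$ for every edge $vv'$. Include $\ell\vee y_v$ whenever $v$ belongs to a tile that makes an outer literal $\ell$ true. This is a one-sided 2-CNF. Grouping its models by the set $T$ of tiles that contain a selected vertex gives
\[
V'_1(u)=\sum_T(2^a-1)^{|T|}\,r^{g-|T|},
\]
where $T$ ranges over the sets of tiles consistent with each other and with $u$. There are at most $9^g$ such sets. Exactly $V_1(u)$ of them have size $g$, and the others are smaller. For (a), take $a=1$. For (b), take $r=1$, $a=4g+s+1$ and $c=(2^a-1)^g$.
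\end{proof}

\subsection{Illustrative Example}

The second level already appears in the number of trailing binary zeros of a two-block count. Take a tower of height two, put $W=2^{w+1}$, and consider
\[
\prod_{x_2}\ \prod_{j=1}^{W}\bigl(K_1(x_2)+W-t_1+j\bigr).
\]
This counts the Skolem functions of a specification with input $(x_2,j)$. Its valid outputs are the models of $C(x_2,\cdot)$ and $W-t_1+j$ further dummy values.

For fixed $x_2$, the factors are $W$ consecutive integers in $(0,3W)$. Exactly one is a multiple of $W$. It equals $2W$ if $K_1(x_2)\ge t_1$, and $W$ otherwise. The power of $2$ in each other factor depends only on its residue modulo $W$. Since $W!$ has $W-1$ trailing zeros, the inner product has $W-1+[K_1(x_2)\ge t_1]$ of them. The whole count therefore ends in exactly $2^w(W-1)+K_2$ zeros.

Here one layer of products has tested a threshold and recorded the number of successes in an exponent. To go higher, one layer of sums must read that exponent.

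\subsection{Analysis of Residues}

\begin{theorem}\label{th:reslow}
For every fixed $d\ge1$, the residue problem for $d$-block one-sided 2-CNFs is $\CP d$-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cnf}(a), we may query arbitrary $d$-block specifications. Take a tower of height $d$.

\paragraph{(1) Choosing the prime.}
We need an odd prime $p$ modulo which $2$ has order $q>2^w$. Every odd prime that fails this divides $\prod_{j=1}^{2^w}(2^j-1)<2^{4^w}$, so at most $4^w$ odd primes fail. Hence a suitable $p$ with $O(w)$ bits exists.

Queries with small primes and Chinese remaindering let us solve \#SAT. By Theorem~\ref{th:toda}, we can then answer $\PH$ queries. We can therefore find $p$ and $q$ and compute discrete logarithms modulo $p$.

We now construct $S_i\in\D_i$ such that, modulo $p$,
\[
S_i(u)\equiv K_i(u)\quad(i\text{ odd}),\qquad S_i(u)\equiv2^{K_i(u)}\quad(i\text{ even}).
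\]
Start with $S_1=K_1$. Constants of $\mathbb F_p$ are represented by integers in $[0,p)$.

\paragraph{(2) A layer of products.}
Let $i$ be odd, and let $\mathcal N$ be the set of quadratic nonresidues modulo $p$. By Euler's criterion, $\mathcal N$ is decidable in polynomial time and is the set of roots of $Z^{(p-1)/2}+1$. Hence, for $z\in\mathbb F_p$,
\[
\prod_{a\in\mathcal N}(z^2-a)=z^{p-1}+1=2^{[z\ne0]}.
\]
With $c\equiv2^{1-t_i}$, define
\[
S_{i+1}(u)=\prod_x\Bigl(c\prod_{v=0}^{t_i-1}\prod_{a\in\mathcal N}\bigl((S_i(u,x)+p-v)^2+p-a\bigr)\Bigr).
\]
Each innermost factor is in $\D_i$, so $S_{i+1}\in\D_{i+1}$. As $p>2^w$, the congruence $K_i\equiv v$ holds only when $K_i=v$. The contribution of $x$ is thus $2^{1-t_i}\,2^{t_i-[K_i<t_i]}=2^{[K_i\ge t_i]}$, as required.

\paragraph{(3) A layer of sums.}
Let $i$ be even. With $c_{v,j}\equiv q^{-1}2^{-jv}$, define
\[
S_{i+1}(u)=\sum_x\sum_{v=t_i}^{2^w}\sum_{j=0}^{q-1}c_{v,j}\,S_i(u,x)^j .
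\]
The power $S_i^j$ is an exponential product, so it stays in $\D_i$, and $S_{i+1}\in\D_{i+1}$. The sum over $j$ is congruent to $q^{-1}\sum_j2^{j(K_i-v)}=[K_i=v]$, because $|K_i-v|<q$. Hence $S_{i+1}\equiv K_{i+1}$.

Finally, $S_d\bmod p$ determines $K_d$, directly or through a discrete logarithm. Theorem~\ref{th:tower} completes the proof.
\end{proof}

\subsection{Analysis of Comparison}

Fermat's little theorem is not available over the integers. We replace it by a fraction that is close to a root of unity when a count equals $v$, and close to $1$ otherwise. Denominators turn out to cost no depth.

\begin{lemma}\label{lem:frac}
Fix an odd $i$. There are functions $A\in\G_i$ and $B\in\G_{i-1}$ of a tower, an assignment $u$ and a unary parameter $s$, such that $B\ne0$ and $|A/B-K_i(u)|\le2^{-s}$.
\end{lemma}

\begin{proof}
For $i=1$, take $A=K_1$ and $B=1$. To pass from $i$ to $i+2$, put
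\[
r=s+5w+5,\qquad\eta=2^{-r},\qquad q=2^{w+1},\qquad\omega=\exp(2\pi\iota/q).
\]
Let $A/B$ approximate $K_i(u,y,x)$ within $\eta^2$. For an integer $m$, let $\langle m\rangle$ be a Gaussian integer within distance $1$ of $2^r\omega^m$, computed in polynomial time. Define
\[
U_y=\prod_x\prod_{v=t_i}^{2^w}\bigl(4^r(A-vB)+\langle1\rangle B\bigr),\qquad
W_y=\prod_x\prod_{v=t_i}^{2^w}\bigl(4^r(A-vB)+2^rB\bigr).
\]
Both are in $\G_{i+1}$. With $\xi=A/B-v$ and $\tilde\omega=\eta\langle1\rangle$, the quotient of corresponding factors is
\[
\frac{\xi+\eta\tilde\omega}{\xi+\eta}
=\tilde\omega+(1-\tilde\omega)\frac{\xi}{\xi+\eta}
=1+(\tilde\omega-1)\frac{\eta}{\xi+\eta}.
\]
We have $|\tilde\omega-\omega|\le\eta$ and $|1-\tilde\omega|\le3$. If $K_i=v$, then $|\xi|\le\eta^2$, and the quotient is within $7\eta$ of $\omega$. Otherwise $|\xi+\eta|\ge1/2$, and the quotient is within $6\eta$ of $1$. In both cases $\xi+\eta\ne0$. So $W_y\ne0$, and $U_y/W_y$ approximates $\omega^{K_{i+1}(u,y)}$ factor by factor.

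Let $\alpha=(y,v,j)$ range over all $y$, all $t_{i+1}\le v\le2^w$ and all $0\le j<q$. Orthogonality of the roots of unity gives
\[
K_{i+2}(u)=\frac1q\sum_\alpha\omega^{-jv}\,\omega^{jK_{i+1}(u,y)}.
\]
Replace each summand by $\eta\langle-jv\rangle(U_y/W_y)^j$. This is a product of at most $2^{3w+1}$ factors, each within $8\eta$ of its intended value of modulus one. Its error is at most $(1+8\eta)^{2^{3w+1}}-1\le2^{3w+5}\eta$. There are at most $2^{2w}q$ summands, so the total error is at most $2^{5w+5}\eta=2^{-s}$.

Writing $P_\alpha=W_y^{\,j}$, the resulting approximation is $A'/B'$ with
\[
A'=\sum_\alpha\langle-jv\rangle\,U_y^{\,j}\prod_{\alpha'\ne\alpha}P_{\alpha'},\qquad B'=2^rq\prod_\alpha P_\alpha .
\]
Lemma~\ref{lem:closure} gives $A'\in\G_{i+2}$ and $B'\in\G_{i+1}$.
\end{proof}

\begin{theorem}\label{th:cmplow}
For every fixed $d\ge3$, the comparison problem for true $d$-block specifications is $\CP d$-hard under polynomial-time many-one reductions.
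\end{theorem}

\begin{proof}
Take a tower of height $d$, and let $e\ge3$ be the largest odd number with $e\le d$. Factorials of binary integers, and numbers of the form $2^{2^{\mathrm{poly}}}$, are exponential products. They lie in $\D_2\subseteq\D_e$. This is where we need $d\ge3$.

\paragraph{(1) Encoding the answer in a complex number.}
We first find $A$ and $B\ne0$ with $|A/B-K_d|\le1/16$. For odd $d$, use Lemma~\ref{lem:frac} and set $J=1$.

For even $d$, set $J=2^{2w+3}(2w+4)$, and choose $s=O(w)$ with $2J\,2^{-s}\le2^{-2w-4}$. Let $A_x/B_x$ approximate $K_{d-1}(x)$ within $2^{-s}$, as in Lemma~\ref{lem:frac}. For $\alpha=(x,v)$ with $t_{d-1}\le v\le2^w$, put
\[
b_\alpha=4^{w+1}B_x^2\in\G_{d-2},\qquad f_\alpha=b_\alpha-(A_x-vB_x)^2\in\G_{d-1}.
\]
Then $f_\alpha/b_\alpha$ is within $2^{-s}$ of $1-(K_{d-1}(x)-v)^2/4^{w+1}$. It is thus within $2^{-s}$ of $1$ if $K_{d-1}(x)=v$, and has modulus at most $1-2^{-2w-3}$ otherwise. In both cases $(f_\alpha/b_\alpha)^J$ is within $2^{-2w-4}$ of $[K_{d-1}(x)=v]$. There are at most $2^{2w}$ indices $\alpha$, so we may take
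\[
A=\sum_\alpha f_\alpha^J\prod_{\alpha'\ne\alpha}b_{\alpha'}^J,\qquad B=\prod_\alpha b_\alpha^J\in\G_{d-2}.
\]

For either parity, let $T=(2A-(2t_d-1)B)\overline B$. Then $T/|B|^2$ is within $1/8$ of the odd integer $2(K_d-t_d)+1$. So $T$ is nonzero, and it lies within angle $1/4$ of the positive real axis if $K_d\ge t_d$, and of the negative real axis otherwise. Moreover, $T$ is an exponential sum
\begin{equation}\label{eq:T}
T=\sum_\alpha a_\alpha f_\alpha^J,\qquad a_\alpha,f_\alpha\in\G_e.
\end{equation}
For odd $d$ there is a single term, with $f=1$. For even $d$ we use the terms above and one more, with $f=1$.

\paragraph{(2) Removing the complex numbers.}
In the matrices defining $a_\alpha$ and $f_\alpha$, replace each value $\iota^m$, $0\le m\le3$, by $\tau^m$ for an indeterminate $\tau$. Then~\eqref{eq:T} defines a polynomial $T(\tau)$ with $T(\iota)=T$. Its degree is at most a known number $D=2^{\mathrm{poly}}$. For $\tau\in\mathbb N$ in binary, $a_\alpha(\tau)$ and $f_\alpha(\tau)$ are in $\D_e$, since a matrix value $\tau^m$ can be produced by extra innermost variables.

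Use the nodes $\tau_l=D+1+l$ for $0\le l\le D$. Lagrange interpolation gives
\[
\frac{T(\iota)}{\prod_l(\tau_l-\iota)}=\sum_{l=0}^D\frac{(-1)^l\,T(\tau_l)}{l!\,(D-l)!\,(\tau_l-\iota)}.
\]
The argument of the denominator on the left has absolute value at most $\sum_l1/\tau_l\le1$. Since $1+1/4<\pi/2$, the real part of the left side is positive if $K_d\ge t_d$ and negative otherwise.

Let $h_l=l!\,(D-l)!\,(\tau_l^2+1)$. Taking real parts and multiplying by $\prod_lh_l$, we find that the answer is the sign of the nonzero integer
\[
T^*=\sum_{l=0}^D(-1)^l\Bigl(\tau_l\prod_{l'\ne l}h_{l'}\Bigr)T(\tau_l).
\]
The bracket is in $\D_2$. Expanding $T(\tau_l)$, we obtain
\[
T^*=\sum_\beta\sigma_\beta\,a_\beta f_\beta^J,\qquad a_\beta,f_\beta\in\D_e,
\]
with polynomial-time signs $\sigma_\beta=\pm1$.

If $d$ is odd, then $e=d$ and $J=1$. The terms with sign $+1$ and those with sign $-1$ each sum to a function in $\D_d$. Add $1$ to both, so that the two formulas are true, and compare them. In the remaining steps $d$ is even and $e=d-1$.

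\paragraph{(3) From powers to fractions.}
For $\Lambda>0$ and $f\ge0$,
\[
\sum_{j=0}^J\frac{(-1)^j\binom Jj}{\Lambda+jf}=\frac{J!}{\Lambda^{J+1}}\,f^J\rho(f),
\qquad\text{where }\rho(f)=\prod_{j=0}^J\Bigl(1+\frac{jf}{\Lambda}\Bigr)^{-1}.
\]
For $f>0$ this is the partial fraction expansion of $J!/(z(z+1)\cdots(z+J))$ at $z=\Lambda/f$. For $f=0$ both sides vanish. Also, $0\le1-\rho(f)\le J(J+1)f/\Lambda$.

Let $\Theta=2^{2^{\mathrm{poly}}}$ bound $\sum_\beta a_\beta f_\beta^J$ and every $f_\beta$. Choose $\Lambda=2^{2^{\mathrm{poly}}}>J(J+1)\Theta^2$. Then $\sum_\beta\sigma_\beta a_\beta f_\beta^J\rho(f_\beta)$ differs from $T^*$ by less than $1$. Consequently
\[
S=\sum_\beta\sum_{j=0}^J(-1)^j\sigma_\beta\,\frac{a_\beta\,J!\binom Jj}{\Lambda+jf_\beta}
\]
is nonzero and has the sign of $T^*$. The number $J!\binom Jj=\frac{J!}{j!}\cdot\frac{J!}{(J-j)!}$ is in $\D_2$. So $S$ is an exponential sum $\sum_\kappa\sigma_\kappa n_\kappa/m_\kappa$, with polynomial-time signs $\sigma_\kappa$, with $n_\kappa,m_\kappa\in\D_{d-1}$, and with $m_\kappa\ge1$.

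\paragraph{(4) From fractions to two products.}
Choose $\Lambda'=2^{2^{\mathrm{poly}}}>(\sum_\kappa n_\kappa^2)\prod_\kappa m_\kappa$, and let
\[
P_\pm=\prod_\kappa\bigl(\Lambda'm_\kappa+[\sigma_\kappa=\pm1]\,n_\kappa\bigr).
\]
Both products are positive and in $\D_d$. Since $|\ln(1+z)-z|\le z^2$ for $z\ge0$,
\[
\Bigl|\Lambda'\ln\frac{P_+}{P_-}-S\Bigr|\le\frac{\sum_\kappa n_\kappa^2}{\Lambda'}<\frac1{\prod_\kappa m_\kappa}\le|S|.
\]
Therefore $P_+>P_-$ if and only if $K_d\ge t_d$.
\end{proof}

\subsection{Analysis of Approximation}

The preceding reductions depend on digits that an approximation discards. On a logarithmic scale, a universal block is a sum and an existential block is nearly a maximum. We now use one block of each kind for each level.

\begin{theorem}\label{th:applow}
Fix $k\ge1$ and $0<\gamma<1$. The approximation problem with error $2^{N-N^\gamma}$, for one-sided 2-CNFs with $N$ variables, is $\CP k$-hard with $2k$ blocks and $\NP^{\CP k}$-hard with $2k+1$ blocks. The reductions are deterministic and make two queries.
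\end{theorem}

\begin{proof}
Take a tower of height $k$ with a further block $z$, which is empty in the case of $2k$ blocks. By Theorem~\ref{th:tower}, it suffices to compute $K^*=\max_zK_k(z)$.

\paragraph{(1) A game with rewards.}
Fix $\beta\in\{0,1\}$ and consider the prefix
\[
\exists z\ \forall z'x_k\ \exists b_{k-1}\ \forall x_{k-1}\cdots\exists b_1\ \forall x_1,
\]
where $|z'|=|z|$ and each $b_i$ is one bit. Let $b_k$ abbreviate $\beta\,[z'=z]$. The reward of a full assignment is
\[
R=b_1\,C(z',x_k,\dots,x_1)+\sum_{i=1}^{k-1}\bigl(b_ib_{i+1}+(1-b_i)t_i\bigr)\,[x_1=\dots=x_i=0].
\]
The reward of an existential strategy is the sum of $R$ over all universal assignments. The best reward $\val_\beta$ is obtained by reading $\forall$ as a sum and $\exists$ as a maximum.

The indicator in the $i$th summand makes that summand count exactly once below the choice of $b_i$. Hence $\val_\beta=\max_z\sum_{z'}H_k(z',\beta[z'=z])$, where
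\[
H_1(u,b)=b\,K_1(u),\qquad H_{i+1}(u,b)=\sum_x\max\{H_i(u,x,1)+b,\ H_i(u,x,0)+t_i\}.
\]
For integers $K$ and $t$, we have $\max\{K+1,t\}-\max\{K,t\}=[K\ge t]$. Induction now gives $H_i(u,1)-H_i(u,0)=K_i(u)$. Therefore
\begin{equation}\label{eq:val}
\val_\beta=\sum_{z'}H_k(z',0)+\beta K^*.
\end{equation}

\paragraph{(2) From rewards to counts.}
If the game has $h$ variables, there are at most $2^{h2^h}$ strategies. Put $\lambda=4(h2^h+3)$. Add to the last universal block a binary integer $j\ge0$, long enough to exceed every value of $\lambda R$. Append one existential variable $y$, with matrix $y\rightarrow(j<\lambda R)$. Then $V_1\in\{1,2\}$, and a strategy with reward $r$ extends to exactly $2^{\lambda r}$ Skolem vectors.

Let $n$ be the number of universal variables. Apply Lemma~\ref{lem:cnf}(b) with $s=n$. As $(1+2^{-n})^{2^n}<4$, the number of extensions of each strategy is multiplied by a factor between $c^{2^n}$ and $4c^{2^n}$. Finally, add $\nu$ unused variables to the last universal block. This raises each number of extensions to the power $2^\nu$ and creates no new strategies. The resulting one-sided 2-CNF $\Phi_\beta$ satisfies
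\[
0\le2^{-\nu}\log\#\Phi_\beta-2^n\log c-\lambda\,\val_\beta\le h2^h+2.
\]
If there were $N_0$ variables before this padding, choose a polynomially large $\nu$ such that $N=N_0+\nu$ satisfies $N^\gamma\ge N_0$. The permitted error is then at most $2^\nu$. An approximation gives the integer $\val_\beta$ within $1/4$, and hence exactly. By~\eqref{eq:val}, $K^*=\val_1-\val_0$.
\end{proof}

Since $\log\#\Phi\le N2^N$, a relative error of $2^{-N^\gamma}$ in the logarithm is an additive error of at most $2^{N-N^{\gamma/2}}$ for large $N$. This proves the claim about the tolerance of \sklmc.

\begin{corollary}\label{cor:sample}
Fix $k\ge1$. Suppose that a sampler takes a true $(2k+1)$-block specification and outputs a bit. Suppose that this bit is within total variation distance $1/4$ of the value of the first existential variable in a uniformly random Skolem vector. Then one call to the sampler decides an $\NP^{\CP k}$-complete problem with bounded error.
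\end{corollary}

\begin{proof}
Make $\beta$ the first existential variable of the game. Double $R$, and add $(1-\beta)(2t_k-1)$ at the all-zero universal assignment. By~\eqref{eq:val}, the best reward with $\beta=1$ minus the best reward with $\beta=0$ is the odd integer $2(K^*-t_k)+1$. Convert rewards to counts as in the first paragraph of step (2). The worse value of $\beta$ then has probability at most $2^{h2^h-\lambda}\le2^{-12}$. So the sampler returns $[K^*\ge t_k]$ with probability greater than $2/3$.
\end{proof}

\section{Algorithms}\label{sec:upper}

Throughout this section $V_0$ may be any fixed $\PH$ predicate. Whether $V_i(u)=0$ is then also a $\PH$ predicate.

\subsection{Computing Residues}

\begin{lemma}\label{lem:mod}
If $f(u,x)\bmod p$ is in $\FP^O$, where the prime $p$ is part of the input, then the residues of exponential sums and products of $f$ are in $\FP^{\PP^O}$.
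\end{lemma}

\begin{proof}
For a sum, apply Theorem~\ref{th:toda}. For a product, first test whether some factor is zero modulo $p$. If none is, sum the discrete logarithms of the factors to the least primitive root, and exponentiate. These logarithms are in $\FP^{\PH^O}$, so Theorem~\ref{th:toda} applies again.
\end{proof}

\begin{theorem}\label{th:resup}
For every fixed $d\ge1$, the residue problem for $d$ blocks is in $\FP^{\CP d}$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:toda} gives $V_1\in\FP^{\PP}$. Apply Lemma~\ref{lem:mod} once for each further block.
\end{proof}

\subsection{Approximating the Count}

If $2^m/8\le Z\le2^m$, then
\begin{equation}\label{eq:log}
\ln Z=\sum_{j\ge1}\frac{m\,2^{-j}-(1-2^{-m}Z)^j}{j}.
\end{equation}
This combines the series for $m\ln2$ and for $\ln(2^{-m}Z)$. For $m\ge0$, the error after $J$ terms is at most $(m+8)(7/8)^J$.

\begin{theorem}\label{th:appup}
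Fix $k\ge1$. For $2k$ blocks, the approximation problem with error $2^{-s}$, where $s$ is given in unary, is in $\FP^{\CP k}$. For $2k+1$ blocks, the problem with error $1$ is solvable in bounded-error randomized polynomial time with an $\NP^{\CP k}$ oracle.
\end{theorem}

\begin{proof}
We use natural logarithms and prove the first statement by induction on $k$. Let $O$ be complete for $\CP{k-1}$. Write $\#\Phi=\prod_x\sum_yV(x,y)$ with $V=V_{2k-2}$. Every inner sum is positive, since $\Phi$ is true.

\paragraph{(1) Rescaling the inner sums.}
Let $b=s+|x|+|y|+5$. For pairs with $V(x,y)>0$, we can compute in $\FP^{\PH^O}$ a multiple $L(x,y)$ of $2^{-b}$ within $2^{-b}$ of $\ln V(x,y)$. For $k=1$ take $L=0$, and otherwise use the induction hypothesis. These numbers have polynomially many bits. Their maximum $\mu(x)$ over such $y$ is also in $\FP^{\PH^O}$.

Let $z(x,y)$ be a nonnegative integer within $1$ of $2^b\exp(L(x,y)-\mu(x))$, and put $z(x,y)=0$ if $V(x,y)=0$. Then $z\in\FP^{\PH^O}$. Let $Z(x)=\sum_yz(x,y)$. Before rounding this sum is at least $2^b$, and rounding changes it by at most $2^{|y|}$. Hence
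\begin{equation}\label{eq:scale}
\Bigl|\ln\#\Phi-\sum_x\bigl(\mu(x)-b\ln2+\ln Z(x)\bigr)\Bigr|\le2^{|x|}\bigl(2^{-b}+2^{|y|+1-b}\bigr)\le2^{-s-3}.
\end{equation}
Theorem~\ref{th:toda} computes $\sum_x\mu(x)$. It remains to approximate $\sum_x\ln Z(x)$.

\paragraph{(2) Merging the two sums.}
By the deterministic part of Theorem~\ref{th:stock}, an integer $m(x)$ with $2^{m(x)}/8\le Z(x)\le2^{m(x)}$ is computable in $\FP^{\PH^O}$. It is polynomially bounded. Truncate~\eqref{eq:log} after a polynomial number $J$ of terms, so that the error is at most $2^{-s-|x|-3}$ for every $x$.

The truncated series is a polynomial $\sum_{j=0}^Jc_j(x)Z(x)^j$. Its coefficients are in $\FP^{\PH^O}$. They have polynomially many bits and the common denominator $J!\,2^{(b+|y|+3)J}$. Moreover,
\[
\sum_x\sum_{j=0}^Jc_j(x)Z(x)^j=\sum_x\sum_{j=0}^J\ \sum_{y_1,\dots,y_j}c_j(x)\,z(x,y_1)\cdots z(x,y_j).
\]
After clearing the denominator, the right side is one exponential sum of an integer function in $\FP^{\PH^O}$. By Theorem~\ref{th:toda}, it is in $\FP^{\CP k}$. This proves the first statement.

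\paragraph{(3) An outer existential block.}
With $2k+1$ blocks, $\#\Phi=\sum_yV_{2k}(y)$. Apply step (1) with $x$ empty and $s=1$, computing $L$ in $\FP^{\CP k}$ by the first statement. Find $\mu$ with the $\NP^{\CP k}$ oracle. Once $\mu$ is known, $z$ is in $\FP^{\CP k}$, so Theorem~\ref{th:stock} approximates $Z$ within a factor $3/2$. By~\eqref{eq:scale}, the total error is at most $1/16+\ln(3/2)<\ln2$.
\end{proof}

\subsection{Comparing Two Counts}

Applying Chinese remaindering to the output of Theorem~\ref{th:resup} would cost another level. For a sum, we can avoid this by adding over the terms and over the primes at the same time.

\begin{lemma}\label{lem:sign}
Fix $d\ge2$. Let $T=\sum_\alpha T_\alpha$ be an exponential sum of integers of absolute value at most $2^{2^{\mathrm{poly}}}$. Suppose that $T_\alpha\bmod p$ is in $\FP^{\CP{d-1}}$ for primes $p$. Then the sign of $T$ is computable in bounded-error randomized polynomial time with a $\CP d$ oracle.
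\end{lemma}

\begin{proof}
Let $M_j$ be the product of the primes up to $j$. By Chebyshev's estimate, we can choose $J=2^{\mathrm{poly}}$ with $M_J>4|T|$. By Lemma~\ref{lem:mod}, the residues of $M_j$ and $M_j/p$ modulo any prime are in $\FP^{\CP1}$. For a prime $p\le j$, let $a_{j,p,\alpha}\in[0,p)$ be congruent to $T_\alpha(M_j/p)^{-1}$ modulo $p$. This function is in $\FP^{\CP{d-1}}$, and
\[
I_j=\sum_{p\le j}\sum_\alpha a_{j,p,\alpha}\frac{M_j}p\equiv T\pmod{M_j}.
\]
Round the terms of $I_j/M_j=\sum_{p,\alpha}a_{j,p,\alpha}/p$ to polynomially many bits and add them. This computes, in $\FP^{\CP d}$, a number $s_j$ within $1/(8J)$ of $I_j/M_j$. Let $r_j$ be the nearest integer to $s_j$, with ties rounded down, and let $R_j=I_j-r_jM_j$. Then $R_j\equiv T\pmod{M_j}$ and $|R_j|\le5M_j/8$. Hence
\begin{equation}\label{eq:small}
|T|<M_j/4\quad\Longrightarrow\quad R_j=T.
\end{equation}

The residues of $R_j$ and $T$ modulo a further prime are in $\FP^{\CP d}$, by Lemma~\ref{lem:mod}. If $R_j-T$ is nonzero, it has at most $2^{\mathrm{poly}}$ prime factors. A random prime of sufficiently large polynomial length therefore tests $R_j=T$ with exponentially small error.

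We have $R_1=0$ and $R_J=T$. If $R_1=T$, then $T=0$. Otherwise, bisect $[1,J]$, keeping a left endpoint that fails the test and a right endpoint that passes it. After polynomially many tests, we find $j$ with $R_{j-1}\ne T$ and $R_j=T$. By~\eqref{eq:small}, $|T|\ge M_{j-1}/4\ge M_j/(4J)$. Since $s_j-r_j$ is within $1/(8J)$ of $R_j/M_j=T/M_j$, it has the sign of $T$.
\end{proof}

\begin{theorem}\label{th:cmpup}
For every fixed $d\ge2$, the comparison problem for $d$ blocks is in $\BPP^{\CP d}$.
\end{theorem}

\begin{proof}
For odd $d$, the difference $\#\Phi-\#\Phi'$ is a signed exponential sum of $(d-1)$-block counts. Theorem~\ref{th:resup} and Lemma~\ref{lem:sign} apply directly.

Let $d$ be even. Zero counts are detected with $\PH$ queries, so assume that both counts lie in $[1,2^H]$, where $H=2^{\mathrm{poly}}$. Let
\[
\Delta=\ln\frac{\#\Phi}{\#\Phi'}=\sum_x\ln V_{d-1}(x)-\sum_{x'}\ln V'_{d-1}(x').
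\]
If $\#\Phi>\#\Phi'$, then $\Delta\ge2^{-H}$, and otherwise $\Delta\le0$.

For each factor $Z$ of either count, Theorem~\ref{th:appup} gives an integer $m\le H+3$ with $2^m/8\le Z\le2^m$. It is computed in $\FP^{\CP{d/2}}\subseteq\FP^{\CP{d-1}}$, by regarding $Z$ as a $d$-block count with an empty outer block. Truncate~\eqref{eq:log} after $J=2^{\mathrm{poly}}$ terms, so that the resulting approximation $\tilde\Delta$ has total error at most $2^{-H-2}$. Then $\#\Phi>\#\Phi'$ if and only if
\[
T=J!\,2^{(H+3)J}\bigl(\tilde\Delta-2^{-H-1}\bigr)>0.
\]
This $T$ is an exponential sum of integers. One term is $-J!\,2^{(H+3)J-H-1}$, and the others are
\[
\pm\frac{J!}{j}\Bigl(m\,2^{(H+3)J-j}-(2^m-Z)^j\,2^{(H+3)J-mj}\Bigr),\qquad1\le j\le J.
\]
Their residues are in $\FP^{\CP{d-1}}$. Indeed, Theorem~\ref{th:resup} handles $Z$, Lemma~\ref{lem:mod} handles $J!$ and $J!/j=\prod_{l\le J,\,l\ne j}l$, and repeated squaring handles the powers. Lemma~\ref{lem:sign} completes the proof.
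\end{proof}

\section{Conclusion}\label{sec:concl}

For the specifications studied by Shaw, Juba and Meel, approximating the count itself takes exactly the power of a model counter, and computing its residues takes exactly one counting level more. With $2k$ blocks, these two tasks are complete for levels $k$ and $2k$. The lower bounds apply to formulas whose Skolem functions are trivial to synthesize.

Two gaps remain, both concerning comparison. Our algorithm is randomized, and we do not know whether randomness is needed. For two blocks, we place the problem only between $\PP$ and $\BPP^{\CP2}$. Our reduction needs doubly exponential constants inside the factors of the outermost product, and a two-block specification cannot supply them.

\begin{thebibliography}{FGLSS96}

\bibitem[AAD00]{AAD00}
M.~Agrawal, E.~Allender, and S.~Datta.
On $TC^0$, $AC^0$, and arithmetic circuits.
{\em Journal of Computer and System Sciences}, 2000.

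\bibitem[ABD14]{ABD14}
E.~Allender, N.~Balaji, and S.~Datta.
Low-depth uniform threshold circuits and the bit-complexity of straight line programs.
In {\em Proc. of MFCS}, 2014.

\bibitem[ABKM09]{ABKM09}
E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen.
On the complexity of numerical analysis.
{\em SIAM Journal on Computing}, 2009.

\bibitem[AM12]{AM12}
P.~D. Azar and S.~Micali.
Rational proofs.
In {\em Proc. of STOC}, 2012.

\bibitem[BCH86]{BCH86}
P.~Beame, S.~Cook, and H.~J. Hoover.
Log depth circuits for division and related problems.
{\em SIAM Journal on Computing}, 1986.

\bibitem[CCKS26]{CCKS26}
S.~Chede, L.~Chew, V.~Krishan, and A.~Shukla.
On proof systems for \#QBF.
arXiv:2606.02143, 2026.

\bibitem[CLPS24]{CLPS24}
F.~Capelli, J.-M. Lagniez, A.~Plank, and M.~Seidl.
A top-down tree model counter for quantified Boolean formulas.
In {\em Proc. of IJCAI}, 2024.

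\bibitem[FCJST25]{FCJST25}
L.-H. Fung, C.~Cheng, J.-H.~R. Jiang, F.~Slivovsky, and T.~Tan.
Model counting for dependency quantified Boolean formulas.
arXiv:2511.07337, 2025.

\bibitem[FGLSS96]{FGLSS96}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques.
{\em Journal of the ACM}, 1996.

\bibitem[HAB02]{HAB02}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington.
Uniform constant-depth threshold circuits for division and iterated multiplication.
{\em Journal of Computer and System Sciences}, 2002.

\bibitem[HV19]{HV19}
A.~Haak and H.~Vollmer.
A model-theoretic characterization of constant-depth arithmetic circuits.
{\em Annals of Pure and Applied Logic}, 2019.

\bibitem[JVV86]{JVV86}
M.~Jerrum, L.~Valiant, and V.~Vazirani.
Random generation of combinatorial structures from a uniform distribution.
{\em Theoretical Computer Science}, 1986.

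\bibitem[Kum20]{Kum20}
M.~Kumar.
On the power of border of depth-3 arithmetic circuits.
{\em ACM Transactions on Computation Theory}, 2020.

\bibitem[Lad89]{Lad89}
R.~Ladner.
Polynomial space counting problems.
{\em SIAM Journal on Computing}, 1989.

\bibitem[LMW23]{LMW23}
T.~Laakkonen, K.~Meichanetzidis, and J.~van de Wetering.
Picturing counting reductions with the ZH-calculus.
arXiv:2304.02524, 2023.

\bibitem[PMS23]{PMS23}
A.~Plank, S.~M\"ohle, and M.~Seidl.
Enumerative level-2 solution counting for quantified Boolean formulas.
In {\em Proc. of CP}, 2023.

\bibitem[SJM24]{SJM24}
A.~Shaw, B.~Juba, and K.~S. Meel.
An approximate Skolem function counter.
In {\em Proc. of AAAI}, 2024. arXiv:2312.12026.

\bibitem[Sto83]{Sto83}
L.~Stockmeyer.
The complexity of approximate counting.
In {\em Proc. of STOC}, 1983.

\bibitem[Tod91]{Tod91}
S.~Toda.
PP is as hard as the polynomial-time hierarchy.
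{\em SIAM Journal on Computing}, 1991.

\bibitem[Tor91]{Tor91}
J.~Tor\'an.
Complexity classes defined by counting quantifiers.
{\em Journal of the ACM}, 1991.

\bibitem[Wag86]{Wag86}
K.~Wagner.
The complexity of combinatorial problems with succinct input representation.
{\em Acta Informatica}, 1986.

\end{thebibliography}
\end{document}
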